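# Short Proofs of the Substructure Counting Power of Subgraph GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Zhou, Gao, Tang and Zhang characterized the counting power of subgraph graph neural networks (GNNs). With $k$ rooted nodes and the $m$-dimensional Weisfeiler–Leman algorithm ($m$-WL) as backbone, these networks count every connected substructure on at most $m+k$ nodes, and the bound is tight. We prove this characterization from the definitions alone. Its hard part is that $m$-WL cannot detect $(m+1)$-cliques. We replace the usual pebble game by an induction whose step is one chain of two equalities, with no case analysis. The positive part follows from one sum over tuples. The same sum recovers and extends the counting guarantees of their efficient model, ESC-GNN.

## 1 Introduction

Message Passing Neural Networks (MPNNs) are unable to count triangles [2], so substructure counting has become a standard test for stronger architectures. Subgraph GNNs are one such architecture. They run a backbone network around each tuple of rooted nodes and pool the results.

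The main theorem of Yan et al. [15] is a **tight characterization** of what these models can count: every connected substructure with at most $m+k$ nodes, but not every one with $m+k+1$ nodes. It consists of their Theorems 4.2 and 4.4, joined by their Remark 4.5. Their proof of the limitation uses Cai–Fürer–Immerman (CFI) graphs, the game characterization of WL, and results on invariant graph networks. Their proof of the positive part splits a substructure into three pieces and examines each in turn.

This leads us to ask: can the characterization be proved **directly from the color updates**? There are two sub-questions. (1) Why does color refinement miss a clique? (2) Why do distances to the roots suffice for counting? For the first, we put the untwisted CFI graph and all its twisted versions on one node set. We then show that a tuple which does not span the twist keeps its color. For the second, we count ordered embeddings, which can be recognized from the distances 0 and 1.

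Our contributions are the following.

(1) We prove the clique theorem for every $m\ge2$ by a short induction that uses no games, logic or homomorphism counts (Theorem 4.1). This is the main simplification.

(2) We give direct proofs of the other two parts of the characterization (Theorem 4.2 and Proposition 4.3). No external theorem is needed anywhere.

(3) We derive both counting theorems for ESC-GNN [15, Theorems 5.2 and 5.3] from one stronger statement (Theorem 5.1).

## 2 Related Works

### 2.1 Limits of the WL algorithm

The graphs we use are not new. They are the CFI graphs [1] over a complete base graph, in the compact form used by Fürer [5], Roberson [12] and Yan et al. [15]. The idea of moving the twist to an unoccupied part comes from [1]; see also [5, Fact 1]. Fürer also treats 4-cliques, and he observes that the color of one tuple determines the whole color histogram [5, Proposition 1]. We reprove the facts that we borrow.

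The closest proofs are those of Yan et al. and of Neuen [9, Lemma 4.4], who follows Dawar and Richerby [3] and allows general base graphs. Both construct a strategy in the bijective pebble game. Other works study CFI-type examples through homomorphism counts [12] or through the theory of cellular algebras [4]. More general parity constructions appear in [10]. What we add is the induction hypothesis $(*)$ of Section 4.2 and its proof.

### 2.2 Counting with subgraph GNNs

Chen et al. [2, Theorem 3.7] count patterns on at most $m$ nodes from the initial colors of $m$-WL. Our positive results are rooted versions of that observation. Qian et al. [11] and Zhou et al. [16] initialize colors by isomorphism types relative to the roots, and they bound the resulting models by higher-dimensional WL. Proposition 4.3 is a known bound of this kind. Roy et al. [13] also count small patterns by local refinement. The linear relations between four-node counts, one of which we use, are classical [8].

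## 3 Preliminaries

Graphs $G=(V,E)$ are finite, simple and undirected. We write $d$ for the shortest path distance and $\{\!\{\cdot\}\!\}$ for a multiset. The **type** $\operatorname{tp}(\vec z)$ of a tuple of nodes records which pairs of its entries are equal and which are adjacent. The tuple $\vec z[a\leftarrow w]$ is $\vec z$ with its $a$-th entry replaced by $w$. Appendix A recalls $m$-WL.

Let $\operatorname{sub}(S,G)$ and $\operatorname{ind}(S,G)$ be the numbers of subgraphs and of induced subgraphs of $G$ isomorphic to $S$. As in [15], an $L$-path has $L$ edges, while an $L$-cycle, $L$-clique or $L$-star has $L$ nodes.

**Definition 3.1** ([2, 15]). A class of graph functions *counts* $S$ if any two graphs with different values of $\operatorname{sub}(S,\cdot)$ are separated by a function in the class. *Induced counting* is defined in the same way with $\operatorname{ind}$.

**Remark 3.2.** Let $s_1,\dots,s_n$ list all nodes of $S$, with repetitions allowed. A tuple $\vec z\in V^n$ equals $(f(s_1),\dots,f(s_n))$ for an embedding $f:S\to G$ exactly when, for all $a,b$,

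$$s_a=s_b\iff z_a=z_b,\qquad s_as_b\in E(S)\implies z_az_b\in E.$$

Call such a tuple a *match*. Whether $\vec z$ is a match depends only on its type, and each copy of $S$ gives $|\operatorname{Aut}S|$ matches. Let $\phi$ be $1/|\operatorname{Aut}S|$ on the types of matches and $0$ on other types. Then

$$\operatorname{sub}(S,G)=\sum_{\vec z\in V^n}\phi(\operatorname{tp}(\vec z)).\tag{1}$$

Replacing the implication by an equivalence gives the same formula for $\operatorname{ind}(S,G)$.

## 4 Counting Power of Subgraph GNNs

Section 4.1 fixes the model, and Section 4.2 states the characterization. Complete proofs are in the appendix.

### 4.1 Subgraph GNNs

Fix $k\ge1$, $m\ge2$ and a hop parameter $h$. A tuple $\vec v\in V^k$ is *connected* if its entries induce a connected graph. Let $V_{\vec v}$ be the set of nodes within distance $h$ of some entry of $\vec v$. Call $(\vec v,\vec u)$ *admissible* if $\vec v$ is connected and $\vec u\in (V_{\vec v})^m$.

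The model of [15], which we call a **$(k,m)$-subgraph GNN**, colors the admissible pairs. The initial color $c^0_{\vec v,\vec u}$ consists of $\operatorname{tp}(\vec u)$ and the distances $d(u_a,v_b)$. These are the distance labels used in the proof of [15, Theorem 4.4]. The update is

$$c^{t+1}_{\vec v,\vec u}=\operatorname{HASH}\Big(r^t_{\vec v},\ c^t_{\vec v,\vec u},\ \big(\{\!\{c^t_{\vec v,\vec u[a\leftarrow w]}:w\in V_{\vec v}\}\!\}\big)_{a=1}^m\Big).\tag{2}$$

Here HASH is injective. The root term $r^t_{\vec v}$ lists the colors $c^t_{\vec v,(v_{b_1},\dots,v_{b_m})}$, indexed by $b_1,\dots,b_m\in\{1,\dots,k\}$.

After the last iteration, a readout maps the multiset of colors at each $\vec v$ to a representation of $\vec v$. The output is a function of the multiset of these representations.

### 4.2 Counting Power of Subgraph GNNs

**Counting power of $m$-WL.** By (1), the initial colors of $m$-WL count all substructures with at most $m$ nodes. This fails for $m+1$ nodes.

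**Theorem 4.1** ([15, Theorem 4.2]). *For every $m\ge2$, some graph with an $(m+1)$-clique and some graph without one are not distinguished by $m$-WL.*

The proof uses a graph $G$ with parts $V_0,\dots,V_m$. Complementing the edges between $V_i$ and $V_j$ gives a twisted graph $H_{ij}$. We show, for all pairs $i\ne j$ at once, that the WL colors satisfy

$$c_G^t(\vec u)=c^t_{H_{ij}}(\vec u)\quad\text{whenever $\vec u$ does not meet both $V_i$ and $V_j$.}\tag{$*$}$$

**Compared with the game proofs.** Those proofs fix two graphs and follow a tuple in each. Written out in full, as in [9], the strategy needs an opening bijection, a bijection assembled part by part in each round, and an isomorphism linking the two tuples that is updated after every move. The game characterization then translates the strategy back into colors.

Statement $(*)$ compares a tuple with itself, so no map is carried from round to round. Also, one added node cannot meet two empty parts, so a single explicit map handles all replacement nodes.

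**Counting power of subgraph GNNs.** Each root adds one node to the size of the substructures that can be counted.

**Theorem 4.2** (cf. [15, Theorem 4.4]). *Let $m\ge2$ and $k\ge1$, and let $S$ be connected with at most $m+k$ nodes. Some $(k,m)$-subgraph GNN with $h=m$ and one iteration outputs $\operatorname{sub}(S,G)$ on every graph $G$. The same holds for $\operatorname{ind}(S,G)$.*

**Proposition 4.3** ([15, Remark 4.5]). *If $(m+k)$-WL does not distinguish two graphs, then no $(k,m)$-subgraph GNN does.*

Applying Theorem 4.1 in dimension $m+k$ completes the characterization.

**Corollary 4.4.** *The $(k,m)$-subgraph GNNs count every connected substructure with at most $m+k$ nodes. They do not count $(m+k+1)$-cliques, whatever the hop parameter and the number of iterations.*

## 5 Efficient Substructure Counting GNN (ESC-GNN)

### 5.1 Framework of ESC-GNN

ESC-GNN [15] is an MPNN on the input graph with the update

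$$h_v^{t+1}=W_1^t\Big(h_v^t,\sum_{u:\,uv\in E}W_2^t(h_u^t,h_v^t,e_{uv},s_{uv})\Big),$$

followed by a readout over the nodes. Here $W_1^t$ and $W_2^t$ are learnable functions, $e_{uv}$ is an optional edge attribute, and $s_{uv}$ is a precomputed structural embedding. We need only one component of $s_{uv}$, the histogram of the labels

$$\big(d(x,u),\,d(x,v),\,d(y,u),\,d(y,v)\big)\tag{3}$$

over the edges $xy$ inside $V_{(u,v)}$. We count each edge in both orientations. If only one orientation is stored, we add the reversed labels.

### 5.2 Representation Power of ESC-GNN

**Theorem 5.1.** *With $h=2$ and one layer, ESC-GNN can compute $\operatorname{sub}(S,G)$ and $\operatorname{ind}(S,G)$ for every connected $S$ with at most four nodes. It can also compute $\operatorname{sub}(S,G)$ for every star $S$.*

**Compared with the original theorems.** Theorems 5.2 and 5.3 of [15] concern cycles, cliques, paths and stars on at most four nodes, together with non-induced stars of any size. Theorem 5.1 contains both. Its proof treats cycles, cliques and paths together, and it does not need the non-adjacent root pairs that [15] adds for paths.

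## 6 Conclusion

The counting power of subgraph GNNs rests on two facts. A tuple of $m+k$ nodes can hold a substructure of that size, and distances to the roots reveal its type. The same tuple cannot meet all $m+k+1$ parts of a CFI graph, and removing one entry leaves two empty parts between which the twist can be placed. Both facts can be applied directly to the color updates.

## References

[1] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4):389–410, 1992.

[2] Z. Chen, L. Chen, S. Villar, J. Bruna. Can graph neural networks count substructures? NeurIPS 2020. arXiv:2002.04025.

[3] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. CSL 2007, 84–98.

[4] S. Evdokimov, I. Ponomarenko. On highly closed cellular algebras and highly closed isomorphisms. *Electronic Journal of Combinatorics* 6, R18, 1999.

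[5] M. Fürer. On the combinatorial power of the Weisfeiler-Lehman algorithm. CIAC 2017. arXiv:1704.01023.

[6] F. Geerts. The expressive power of kth-order invariant graph networks. arXiv:2007.12035, 2020.

[7] M. Grohe. The logic of graph neural networks. LICS 2021.

[8] T. Kloks, D. Kratsch, H. Müller. Finding and counting small induced subgraphs efficiently. *Information Processing Letters* 74:115–121, 2000.

[9] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011, 2023.

[10] OpenAI. Parity lifts and bounded-treewidth witnesses for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math, 2026.

[11] C. Qian, G. Rattan, F. Geerts, C. Morris, M. Niepert. Ordered subgraph aggregation networks. NeurIPS 2022. arXiv:2206.11168.

[12] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

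[13] S. Roy, S. Das, B. Maity, A. Kumar, A. Dasgupta. Local fragments, global gains: subgraph counting using graph neural networks. arXiv:2305.19659.

[14] B. Weisfeiler, A. Leman. The reduction of a graph to canonical form and the algebra which appears therein. *Nauchno-Technicheskaya Informatsia* 2(9):12–16, 1968.

[15] Z. Yan, J. Zhou, L. Gao, Z. Tang, M. Zhang. An efficient subgraph GNN with provable substructure counting power. KDD 2024. arXiv:2303.10576. Statement numbers refer to the KDD version.

[16] C. Zhou, X. Wang, M. Zhang. From relational pooling to subgraph GNNs: a universal framework for more expressive graph neural networks. ICML 2023. arXiv:2305.04963.

## A The Weisfeiler–Leman Algorithm

We use the form of the WL algorithm [14] adopted in [6, 15], also called oblivious WL [7]. For $m\ge2$, it colors each $\vec u\in V^m$ by $c_G^0(\vec u)=\operatorname{tp}(\vec u)$ and

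$$c_G^{t+1}(\vec u)=\operatorname{HASH}\Big(c_G^t(\vec u),\ \big(\{\!\{c_G^t(\vec u[a\leftarrow w]):w\in V\}\!\}\big)_{a=1}^m\Big).\tag{4}$$

The same injective HASH is used for all graphs, so isomorphisms preserve colors. Two graphs are *distinguished* if their histograms $\{\!\{c^t(\vec u):\vec u\in V^m\}\!\}$ differ for some $t$.

## B The Proof of Theorem 4.1

We construct two graphs that $m$-WL does not distinguish, only one of which has an $(m+1)$-clique.

**The graphs.** For $i\in I=\{0,\dots,m\}$, let

$$V_i=\{(i,A):A\subseteq I\setminus\{i\},\ |A|\text{ even}\},\qquad V=V_0\cup\dots\cup V_m.$$

In $G$, join $(i,A)$ and $(j,B)$ when $i\ne j$ and $[j\in A]=[i\in B]$, where brackets denote indicators. For $i\ne j$, obtain $H_{ij}=H_{ji}$ from $G$ by exchanging edges and non-edges between $V_i$ and $V_j$.

For $j,l\ne i$, let $\tau$ be the permutation of $V$ that sends $(i,A)$ to $(i,A\triangle\{j\}\triangle\{l\})$ and fixes every node outside $V_i$. It is the identity if $j=l$. Otherwise it flips exactly the two indicators that govern adjacency from $V_i$ to $V_j$ and to $V_l$. Hence

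$$\tau\text{ is an isomorphism from }H_{il}\text{ to }H_{ij}.\tag{5}$$

**Cliques.** The nodes $(i,\emptyset)$ form an $(m+1)$-clique in $G$. An $(m+1)$-clique in $H_{01}$ would have one node $(i,A_i)$ in each part. In the identity

$$\sum_i|A_i|=\sum_{i<j}\big([j\in A_i]+[i\in A_j]\big),$$

the left side would be even, while the right side would have exactly one odd term, that of the pair $\{0,1\}$. So $H_{01}$ has no such clique.

**Colors.** We prove $(*)$ by induction on $t$, for all $i\ne j$ at once. It holds for $t=0$, since $G$ and $H_{ij}$ differ only between $V_i$ and $V_j$.

Assume $(*)$ for $t$. Let $\vec u$ miss one of $V_i$ and $V_j$, say $V_i$, and fix a position $a$. The other $m-1$ entries of $\vec u$ also miss one of the $m$ remaining parts, say $V_l$. Thus, for every $w\in V$, the tuple $\vec u[a\leftarrow w]$ does not meet both $V_i$ and $V_l$. Since $\tau$ fixes the entries of $\vec u$,

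$$c_G^t(\vec u[a\leftarrow w])\overset{(*)}{=}c^t_{H_{il}}(\vec u[a\leftarrow w])\overset{(5)}{=}c^t_{H_{ij}}(\vec u[a\leftarrow\tau(w)]).$$

As $\tau$ permutes $V$, the $a$-th multiset in (4) is the same in $G$ and $H_{ij}$. This holds for every $a$, and the previous colors of $\vec u$ agree by $(*)$. Hence $(*)$ holds for $t+1$.

**Histograms.** In any graph, the color $c^{t+m}(\vec u)$ of one tuple determines the histogram at iteration $t$. Indeed, unfolding (4) at positions $1,\dots,m$ in turn reaches every tuple exactly once. Apply $(*)$ at iteration $t+m$ to any tuple that misses $V_0$. It follows that $G$ and $H_{01}$ have equal histograms for every $t$. ∎

## C The Proof of Theorem 4.2

We show that one iteration evaluates the sum (1).

Since $S$ is connected, we can list its nodes as $s_1,\dots,s_{k+m}$ so that each entry after the first is equal or adjacent to an earlier one. In every match $(\vec v,\vec u)\in V^k\times V^m$, the tuple $\vec v$ is then connected, and $u_a$ is within distance $a\le m$ of a root. With $h=m$, all matches are admissible, so

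$$\operatorname{sub}(S,G)=\sum_{\vec v\text{ connected}}\ \sum_{\vec u\in(V_{\vec v})^m}\phi(\operatorname{tp}(\vec v,\vec u)).$$

Distance 0 means equality, and distance 1 means adjacency. Thus $c^0_{\vec v,\vec u}$ gives the relations within $\vec u$ and between $\vec u$ and $\vec v$, while $r^0_{\vec v}$ gives those within $\vec v$. The summand is therefore a function of $c^1_{\vec v,\vec u}$. Take the inner sum as the readout and the outer sum as the output. The induced case is identical. ∎

## D The Proof of Proposition 4.3

Let $G$ and $H$ be graphs that $(k+m)$-WL does not distinguish. Run it until the joint partition of their tuples stops changing. Following the terminology of [5], call a quantity $q(\vec z)$, defined on the tuples $\vec z=(\vec v,\vec u)$ of both graphs, *known* if it is a function of this stable color.

Types are known. If $q$ is known, then by stability so is $\{\!\{q(\vec z[a\leftarrow w]):w\in V\}\!\}$. By pairing $q$ with a known condition, we may also restrict this multiset to the replacements that satisfy the condition.

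**Distances.** The conditions $d(u_a,v_b)\le\ell$ are known, by induction on $\ell$. The case $\ell=0$ is part of the type. Next, $d(u_a,v_b)\le\ell+1$ holds exactly when some $w$ equal or adjacent to $u_a$ has $d(w,v_b)\le\ell$. We test this by placing $w$ in another position of $\vec u$, which exists because $m\ge2$. So the distance labels and admissibility are known.

**Colors.** Give inadmissible pairs a dummy color. Then $c^0_{\vec v,\vec u}$ is known. Suppose $c^t_{\vec v,\vec u}$ is known. The multisets in (2) are known by restricting to admissible replacements. The term $r^t_{\vec v}$ is known by replacing the entries of $\vec u$ with prescribed roots, one at a time. Hence $c^{t+1}_{\vec v,\vec u}$ is known.

**Readout.** Replacing all $m$ entries of $\vec u$ in turn shows that the multiset of final colors at $\vec v$ is known, and so is the representation of $\vec v$. The two graphs have equal stable histograms, and in particular the same number $N$ of nodes. Each $\vec v$ begins exactly $N^m$ tuples. The multisets of root representations therefore agree, and so do the outputs. ∎

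## E The Proof of Theorem 5.1

We use the sum over nodes as readout. The one-node pattern is counted by taking $W_1^0=1$.

**Patterns other than the 4-star.** Let $S$ be connected, with two to four nodes, and not the 4-star. Then $S$ has a spanning path: a spanning tree is either a path or a 4-star, and a 4-star with an extra edge contains a spanning path. So some walk $s_1,s_2,s_3,s_4$ visits every node of $S$. Use this list in Remark 3.2.

In a match $(u,v,x,y)$, both $uv$ and $xy$ are edges, and $x,y$ lie within distance 2 of $v$. With $h=2$, the subgraph count or induced count is therefore

$$\sum_{v\in V}\ \sum_{u:\,uv\in E}\ \sum_{\substack{x,y\in V_{(u,v)}\\ xy\in E}}\phi(\operatorname{tp}(u,v,x,y)).$$

Given that $uv$ and $xy$ are edges, the label (3) determines the type of $(u,v,x,y)$. The innermost sum is thus a linear function of $s_{uv}$. Take it as the message $W_2^0$, and let $W_1^0$ return the sum of the messages.

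**Stars.** The constant message 1 computes degrees. For $L\ge3$, the number of $L$-stars is $\sum_v\binom{\deg v}{L-1}$.

Only the induced 4-star $K_{1,3}$ remains. Let $T$ be the triangle with a pendant edge, and let $D$ be $K_4$ minus an edge. Sorting the 4-stars by the graph that their nodes induce gives

$$\operatorname{ind}(K_{1,3},G)=\sum_v\binom{\deg v}{3}-\operatorname{ind}(T,G)-2\operatorname{ind}(D,G)-4\operatorname{ind}(K_4,G).$$

One layer with vector-valued messages computes all four terms on the right. ∎

## F Limitations

As in [15], the results concern the existence of suitable update and readout functions, and they say nothing about training. We do not revisit the experiments of [15] or its theorem on random regular graphs.
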